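# The Price of Adaptivity in Adam: A Memory Threshold for Control by Data Order in Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam is known to approach stationarity under every ordering of the data when $\beta_2$ is very close to one. We determine, up to absolute constants, how close it must be on a typical problem, and what happens otherwise. Consider least squares with $n$ isotropic Gaussian samples in a sufficiently large dimension $d$, where $n\gtrsim d\log^2 d$. Run Adam with batch size one, $\beta_1\le\beta_2$ and $\beta_2\ge1/2$, using each sample once per epoch. If $n(1-\beta_2)$ is below an absolute constant, then with steps $\eta_1/\sqrt k$ every order converges to the minimizer, up to an error proportional to the label noise. If $n(1-\beta_2)$ is above a second absolute constant, the order can select any model. For every schedule with small enough steps and large enough total length, some order ends training as close as desired to a prescribed target. The only restriction is that the root-mean-square prediction errors at the start and at the target exceed a constant multiple of the stabilizer $\varepsilon$. In particular, for $\varepsilon=0$ the iterates can be dense in $\mathbb R^d$, although the loss is a well-conditioned quadratic and the steps vanish. On the same data SGD converges under every order. For $\varepsilon=0$, noiseless labels and $n\gtrsim d^2\log d$, randomly reshuffled Adam converges almost surely.

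## 1 Introduction

Training a model on $n$ samples means minimizing a finite sum

$$f(w)=\sum_{i=0}^{n-1}f_i(w),\qquad w\in\mathbb R^d.\tag{1}$$

In each epoch the optimizer visits the $n$ terms in some order. *Provable Benefit of Adaptivity in Adam* (cited below as [PBA]) analyzes Adam (Kingma & Ba, 2015) in this setting, under $(L_0,L_1)$-smoothness and affine noise variance. Its guarantee is unusually strong in one respect: it holds for every sequence of orders.

That guarantee requires $1-\beta_2=O(d^{-1/2}n^{-7/2})$. Hence Adam's second-moment memory, of length $1/(1-\beta_2)$, must span a great many epochs. With the default $\beta_2=0.999$ and a large data set, it spans a small fraction of one. Known counterexamples show that some condition on $\beta_2$ is needed (Reddi et al., 2018; Zhang et al., 2022), but their losses are built to defeat Adam. This leaves two questions.

*On an ordinary problem, how much memory does Adam need in order to converge under every order? With less, what can the order make it do?*

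We answer both for isotropic Gaussian least squares with batch size one, large $d$, $n\gtrsim d\log^2d$, and $\max\{\beta_1,1/2\}\le\beta_2<1$. The following statements hold with high probability over the data.

- **A constant number of epochs of memory suffices** (Theorem 1(a)). If $n(1-\beta_2)\le c$, then with steps $\eta_1/\sqrt k$ every order converges to a ball around the minimizer. Its radius is $O(n(1-\beta_2))$ times the noise level, with no dimension factor.
- **With a small constant fraction of an epoch, the order controls the outcome** (Theorem 1(b)). If $n(1-\beta_2)\ge C$, a long enough run with small enough steps can be steered from any point to any other. Only points whose prediction error is $O(\varepsilon)$ are excluded.
- **The failure requires a data-dependent order** (Theorem 2). For $\varepsilon=0$, noiseless labels and $n\gtrsim d^2\log d$, random reshuffling with steps $\eta_1/\sqrt k$ converges almost surely on both sides of the threshold.

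The second statement concerns a strongly convex problem, and it holds even when all samples share one minimizer. There is no flat direction to exploit, and no sample is changed, repeated or dropped. The order makes Adam climb the loss to any height and then places all $d$ coordinates at once.

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 states the results and explains the proofs. Full proofs are in the appendices.

## 2 Related works

**Convergence and divergence of Adam.** Reddi et al. (2018) showed that Adam can move in the wrong direction because it discounts a rare large gradient. Heilman & Mohanty (2026) give further examples of this kind. Shi et al. (2021) and Zhang et al. (2022; 2026) proved convergence to a neighborhood for large $\beta_2$ and constructed divergent problems for small $\beta_2$. Zhang et al. (2026) leave the shape of the boundary open. [PBA], later published as Wang et al. (2024), obtained an every-order guarantee with momentum and non-uniform smoothness. These convergence theorems cover much larger problem classes than ours. Our contribution is to locate the every-order threshold on typical data and to identify all that is reachable beyond it (Table 1).

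| | Problem | Order | Conclusion |
|---|---|---|---|
| Reddi et al. (2018) | constructed | cyclic or random | convergence to a wrong point |
| Zhang et al. (2022) | constructed | cyclic | divergence for small $\beta_2$ |
| [PBA] | general class | every | near-stationarity, requiring $1-\beta_2=O(d^{-1/2}n^{-7/2})$ |
| Theorem 1(a) | Gaussian least squares | every | convergence up to noise if $1-\beta_2\le c/n$ |
| Theorem 1(b) | Gaussian least squares | chosen | any target with error $\gg\varepsilon$ if $1-\beta_2\ge C/n$ |

Table 1: Comparison with earlier results. The third row follows from condition (4) of [PBA] and $D_1\ge1/n$.

**Effects of data order.** Shumailov et al. (2021) introduced data ordering attacks and demonstrated them experimentally. Their analysis of SGD uses a term of second order in the step size. Sweeney (2026) showed that optimizer memory makes the effect of the order first order over a local window. Our result is global: we show that the first-order effect can overpower the gradient along an entire path.

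**Averaged dynamics.** Baek et al. (2025) derived the epoch-averaged drift of Adam for a fixed cyclic order, and Dereich & Jentzen (2024) studied its analogue for independent sampling. We take the convex hull of the cyclic drifts as a set of controls. To follow a path we use the extremal shift rule of Krasovskii & Subbotin (1988).

## 3 Preliminaries

**Notations.** Products ($\odot$), quotients and roots of vectors are coordinatewise. We write $[d]=\{1,\dots,d\}$, $v_I$ for the restriction of $v$ to $I\subset[d]$, and $I^c=[d]\setminus I$. Norms are Euclidean unless marked. The letters $c,C$ denote positive absolute constants.

**Formal definition of Adam.** An *order* is a sequence $\pi_1,\pi_2,\dots$ of permutations of the samples. Starting from $w_{1,0}$ and $m=\nu=0$, step $i$ of epoch $k$ computes $g=\nabla f_{\pi_k(i)}(w_{k,i})$ and sets

$$m\leftarrow\beta_1m+(1-\beta_1)g,\qquad \nu\leftarrow\beta_2\nu+(1-\beta_2)g\odot g,\qquad w_{k,i+1}=w_{k,i}-\eta_k\frac{m}{\sqrt\nu+\varepsilon}.\tag{2}$$

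Here $w_{k+1,0}=w_{k,n}$, $\varepsilon\ge0$ and $0/0=0$. This is the recursion of [PBA], without bias correction.

**Assumption 1 (Gaussian least squares).** $f_i(w)=\frac12(\langle x_i,w\rangle-y_i)^2$ with $y_i=\langle x_i,w^*\rangle+\sigma\xi_i$. Here $\sigma\ge0$ and the vectors $z_i=(x_i,\xi_i)$ are i.i.d. $N(0,I_{d+1})$.

**Assumption 2 (Decay parameters).** $0\le\beta_1\le\beta_2$ and $1/2\le\beta_2<1$.

Let $\hat w$ be the minimizer of $f$. The root-mean-square prediction error of $w$ is

$$\rho(w)=\big(\|w-w^*\|^2+\sigma^2\big)^{1/2}.$$

For $n\ge d$ these problems almost surely satisfy both assumptions of [PBA], with $D_0=0$ when $\sigma=0$.

## 4 Main result

### 4.1 The threshold is $n(1-\beta_2)\asymp1$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, with $d\ge C$ and $n\ge Cd\log^2d$. With probability at least $1-C/n$ over the data:*

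*(a) Suppose $n(1-\beta_2)\le c$. Let $\eta_k=\eta_1/\sqrt k$. For every $\eta_1>0$, $\varepsilon\ge0$, initial point and order,*

$$\limsup_{k\to\infty}\|w_{k,0}-\hat w\|\le C\,n(1-\beta_2)\,\sigma .$$

*(b) Suppose $n(1-\beta_2)\ge C$. Let $\varepsilon\ge0$ and $\Delta>0$, and let $w_{1,0}$ and $w^\dagger$ be any points with $\rho>C\varepsilon$. Then there are $\bar\eta,\Gamma>0$ such that, for every schedule $\eta_1,\dots,\eta_K\in(0,\bar\eta]$ with $\sum_k\eta_k\ge\Gamma$, some order gives*

$$\|w_{K+1,0}-w^\dagger\|\le\Delta .$$

**Corollary 1.** *In case (b), let $\rho(w_{1,0})>C\varepsilon$ and $\eta_k=\eta_1/\sqrt k$ with $\eta_1$ small enough. Each of the following occurs for some order.*

1. *Every point of $\{\rho>C\varepsilon\}$ is a limit point of the iterates. For $\varepsilon=0$ they are dense in $\mathbb R^d$.*
2. *The iterates tend to infinity, and $\rho(w_{k,0})\ge\rho(w_{1,0})/3$ for all $k$.*
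3. *The iterates converge to a point where $\|\nabla f\|$ exceeds a prescribed number.*

**Remark 1 (Consequence for every-order theory).** For $\sigma=0$, item 2 keeps $\|\nabla f(w_{k,0})\|$ bounded away from zero. So an every-order convergence theorem for any class that contains typical Gaussian regression must assume $1-\beta_2=O(1/n)$. Part (a) shows that this scale is correct for Gaussian regression. Strong convexity, interpolation and small steps do not remove the requirement.

**Remark 2 (Uniformity).** A single event serves all initial points and targets. The constants do not depend on $\beta_1,\beta_2,\sigma$ or $d$. Thus (b) applies to every fixed admissible pair, such as $(0.9,0.999)$ or $(0.9,0.95)$, once the problem is large enough.

**Remark 3 (Limitations).** The proof gives extremely large constants, so the theorem identifies a scaling law and gives no usable numerical threshold. It says nothing when $c<n(1-\beta_2)<C$. The order in (b) is chosen with full knowledge of the problem. We do not estimate $\bar\eta$ or $\Gamma$, which depend on the data, the hyperparameters, the two points and $\Delta$.

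### 4.2 Proof ideas

With small steps, repeating a permutation $\pi$ moves Adam along a vector field $-D^\pi(w)$. By switching permutations we can follow any velocity in the convex hull of these fields.

**Stage I: Exposing and hiding samples.** Each coordinate of $D^\pi$ is a weighted average of the *signs* of the sample gradients, and the weights depend only on their magnitudes. A small gradient gets a weight of order one among other small gradients. Between large ones its weight is nearly zero. If an epoch is much longer than the memory, the order can therefore expose the small gradients it favors and hide the rest.

**Stage II: Two kinds of control.** Applying this device to small *residuals* gives a push of constant length in an arbitrary direction. Applying it to small *feature values* pushes $p$ chosen coordinates simultaneously, each at a speed independent of $p$. The second push has length of order $\sqrt p$, while the motion of all other coordinates has bounded length. For a large constant $p$, the chosen coordinates dominate.

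**Stage III: A hub.** From any point we push a fixed set of coordinates outward until they carry almost all of the error. Their error then acts as noise in the gradients, and the two controls together allow motion in every direction. Running the same construction backward in time connects the target to this region.

For part (a), a coordinatewise bound on the variation of $\nu$ would lose a factor $\sqrt d$. Summation by parts avoids this loss, because partial sums of gradients are controlled by the operator norm of the design.

### 4.3 SGD and random reshuffling are not affected

An epoch of SGD on this problem maps $w$ to $w-\eta_k\nabla f(w)+O(\eta_k^2(1+\|w\|))$, uniformly in the permutation. By strong convexity, SGD with $\eta_k=\eta_1/\sqrt k$ converges to $\hat w$ under every order. Adam also behaves well if its order ignores the data.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\varepsilon=0$, $d\ge2$ and $n\ge Cd^2\log d$. Let $\pi_1,\pi_2,\dots$ be i.i.d. and independent of the data, and let $\eta_k=\eta_1/\sqrt k$. With probability at least $1-C/n$ over the data, for every initial point and $\eta_1>0$, almost surely*

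$$\limsup_{k\to\infty}\|w_{k,0}-w^*\|\le C\sigma d\sqrt{\log n/n}.$$

This covers random reshuffling and any cyclic order fixed in advance. For $\sigma=0$ and $n(1-\beta_2)\ge C$ in large dimension, almost every order converges to $w^*$, while some orders give dense trajectories.

## 5 Conclusion

On Gaussian least squares with $n\gtrsim d\log^2d$, Adam needs a memory of the order of one epoch to converge under every order. With a sufficiently small fraction of that memory and small steps, the order can choose the final model. The cause is the rescaling by recent gradient sizes that makes Adam adaptive. It remains open whether the transition occurs at a single value of $n(1-\beta_2)$, and how it extends to correlated features and neural networks.

## References

[PBA] Anonymous. Provable benefit of adaptivity in Adam. Manuscript under double-blind review.

J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

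B. Baek, M. Song, and C. Yun. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. arXiv:2510.26303, 2025.

S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.

S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

N. Krasovskii and A. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

N. Shi, D. Li, M. Hong, and R. Sun. RMSprop converges with proper hyper-parameter. ICLR, 2021.

I. Shumailov et al. Manipulating SGD with data ordering attacks. arXiv:2104.09667, 2021.

J. Sweeney. Optimizer memory makes shuffle order a first-order source of fine-tuning noise. arXiv:2606.29554, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

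B. Wang et al. Provable adaptivity of Adam under non-uniform smoothness. KDD, 2024. arXiv:2208.09900.

Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. NeurIPS, 2022.

Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

## A Auxiliary lemmas

We use the standard Hoeffding, Bernstein and Khintchine inequalities and net bounds (Vershynin, 2018). For $\rho=\rho(w)>0$ put

$$\theta=(w-w^*,-\sigma)/\rho,\qquad r_i=\langle\theta,z_i\rangle,\qquad\varepsilon'=\varepsilon/\rho .$$

Then $\theta$ is a unit vector in $\mathbb R^{d+1}$ and $\nabla f_i(w)=\rho\,r_ix_i$. When $w$ is held fixed, we may replace the gradients by $r_ix_i$ and $\varepsilon$ by $\varepsilon'$ without changing the updates.

For a nonzero real sequence $(g_t)_{t\in\mathbb Z}$ of period $M$, define

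$$m_t=(1-\beta_1)\sum_{j\ge0}\beta_1^jg_{t-j},\qquad\nu_t=(1-\beta_2)\sum_{j\ge0}\beta_2^jg_{t-j}^2,$$

$$U_t=\frac{m_t}{\sqrt{\nu_t}+\varepsilon'},\qquad a_t=|g_t|\sum_{j\ge0}\frac{(1-\beta_1)\beta_1^j}{\sqrt{\nu_{t+j}}+\varepsilon'}.$$

The *weights* $a_t$ depend only on the magnitudes of the sequence.

**Lemma 1 (Weights).** *We have $a_t\le2|g_t|/\sqrt{\nu_t}$. Summing over one period,*

$$\sum U_t=\sum\operatorname{sign}(g_t)a_t,\qquad\sum\nu_t=\sum g_t^2,\qquad\sum a_t^2\le4M,\qquad\sum U_t^2\le4M.$$

*Moreover, each step of (2) moves each coordinate by at most $2\eta_k/\sqrt{1-\beta_2}$.*

*Proof.* The identities follow by exchanging sums. We have $\nu_{t+j}\ge\beta_2^j\nu_t$ and

$$(1-\beta_1)\sum_j(\beta_1/\sqrt{\beta_2})^j\le\frac{1-\beta_1}{1-\sqrt{\beta_1}}\le2.$$

This bounds $a_t$. It also bounds $|U_t|$ by a combination of the ratios $|g_{t-j}|/\sqrt{\nu_{t-j}}$ with total coefficient at most 2. The same holds in (2), and each ratio is at most $(1-\beta_2)^{-1/2}$. Finally, periodicity and the AM–GM inequality give

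$$\sum\frac{g_t^2}{\nu_t}=\frac{1}{1-\beta_2}\sum\Big(1-\beta_2\frac{\nu_{t-1}}{\nu_t}\Big)\le M .$$

The two square sums follow, the second by Minkowski's inequality. □

**Lemma 2 (Regular data).** *If $d\ge2$ and $n\ge Cd\log^2d$, the following event $\mathcal E$ has probability at least $1-C/n$. All entries satisfy $n^{-3}\le|z_{il}|\le3\sqrt{\log n}$. For all unit $\theta$, all $l\in[d]$ and $j\in\{0,1,2\}$,*

$$\frac12\le\frac1n\sum_ix_{il}^{2j}r_i^2\le20.\tag{3}$$

*Proof.* The entrywise bounds follow from a union bound. Fix $l,j$ and condition on column $l$. Except with probability $O(n^{-2})$, the column obeys the upper entrywise bound and, by the fourth-moment Markov inequality, its empirical even moments up to order 10 are within $1/4$ of their means.

The matrix $W=\frac1n\sum_ix_{il}^{2j}z_iz_i^\top$ then has a diagonal conditional mean $\bar W$ with entries in $[3/4,16]$. For fixed $\theta$ write $r_i=\theta_lx_{il}+r_i'$. Then

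$$\theta^\top(W-\bar W)\theta=\frac1n\sum_ix_{il}^{2j}\big(r_i'^2-\mathbb Er_i'^2\big)+\frac{2\theta_l}n\sum_ix_{il}^{2j+1}r_i'.$$

By Bernstein's inequality and a Gaussian tail bound, this exceeds $1/8$ in absolute value with probability at most $4e^{-cn/\log^2n}$. A $1/4$-net of size $9^{d+1}$ gives $\|W-\bar W\|\le1/4$. Take a union bound over $l$ and $j$. □

On $\mathcal E$ the matrix $\hat\Sigma=\frac1n\sum x_ix_i^\top$ has spectrum in $[1/2,20]$. From $f(\hat w)\le f(w^*)$ and (3) we get $\rho(\hat w)\le7\sigma$. Hence

$$\|w-\hat w\|/8\le\rho(w)\le\|w-\hat w\|+7\sigma.\tag{4}$$

Extend an order arbitrarily to nonpositive epochs. The *frozen* moments $m_t^\circ,\nu_t^\circ$ at $w$ are the infinite exponential averages along this order, with all gradients evaluated at $w$.

**Lemma 3 (Freezing).** *Work on $\mathcal E$. Let $\eta_k=\eta_1/\sqrt k$ and fix $N\in\mathbb N$ and $a>0$. If $\rho(w_{k,0})\ge a$ and we freeze at $w_{k,0}$, then*

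$$w_{k+N,0}-w_{k,0}=-\eta_k\sum_t\frac{m_t^\circ}{\sqrt{\nu_t^\circ}+\varepsilon}+o(\eta_k)\qquad(k\to\infty).$$

*The sum is over these $N$ epochs. The error is uniform in the order and in $w_{k,0}$.*

*Proof.* Constants here may depend on $n,d,\beta_1,\beta_2,N,a,\eta_1$. By Lemma 1, an iterate $j$ steps away from $w_{k,0}$ is within $O((1+j)\eta_k)$ of it. The triangle inequality in weighted $\ell^1$ and $\ell^2$ gives, in each coordinate,

$$|m_t-m_t^\circ|+|\sqrt{\nu_t}-\sqrt{\nu_t^\circ}|=O(\eta_k)+O(\beta_2^{n(k-1)/2}\rho).$$

Also $|m^\circ_t|=O(\rho)$. Every sample occurs in the last $2n$ steps, so (3) gives $\nu_t^\circ=\Omega(\rho^2)$. The updates therefore differ by $o(1)$. Finally, $\eta_{k+N}/\eta_k\to1$. □

## B Proof of Theorem 1(a)

Work on $\mathcal E$. Put $b=n(1-\beta_2)\le1/4$ and $N=\lceil1/b\rceil$. Freeze at $w\ne\hat w$, rescale by $\rho$, and drop the superscript $\circ$. Let $g_t$ be the rescaled gradient vector at step $t$.

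The $j$-th most recent occurrence of a sample ($j=0,1,\dots$) has lag between $(j-1)n$ and $(j+2)n$. Its total coefficient in $\nu_t$ thus lies between $\beta_2^{2n}$ and $\beta_2^{-n}$ times $(1-\beta_2)/(1-\beta_2^n)$, and hence in $[1/(2n),2/n]$. By (3), $1/4\le\nu_{tl}\le40$. With $q_t=\sqrt{\nu_t}+\varepsilon'$ we obtain

$$\frac{1+\varepsilon'}2\le q_{tl}\le7(1+\varepsilon'),\qquad\Big|\frac1{q_{tl}}-\frac1{q_{t-1,l}}\Big|\le\frac{C(1-\beta_2)(1+g_{tl}^2)}{1+\varepsilon'}.$$

Let $\mu=\frac1n\sum_ir_ix_i=\hat\Sigma(w-\hat w)/\rho$ and $u=\mu/\|\mu\|$. By (3), the sum of $r_ix_i$ over any set of samples has norm at most $20n$. Complete epochs contribute zero to sums of $g_t-\mu$, so every such sum over consecutive steps has norm at most $Cn$. Averaging over shifts gives the same bound for $m_t-\mu$.

Sum by parts over $N$ epochs and apply Cauchy–Schwarz:

$$\Big|\sum_t\Big\langle u,\frac{m_t-\mu}{q_t}\Big\rangle\Big|\le\frac{Cn}{1+\varepsilon'}\Big(1+(1-\beta_2)\sum_t\big(1+\|u\odot g_t\odot g_t\|\big)\Big).$$

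Over one epoch, (3) gives

$$\sum_ir_i^2\|u\odot x_i\odot x_i\|\le\Big(\sum_ir_i^2\Big)^{1/2}\Big(\sum_lu_l^2\sum_ir_i^2x_{il}^4\Big)^{1/2}\le20n.$$

Since $Nb\ge1$, there is an absolute constant $C'$ with

$$\sum_t\Big\langle u,\frac{m_t}{q_t}\Big\rangle\ge\frac{Nn}{1+\varepsilon'}\Big(\frac{\|\mu\|}7-C'b\Big).\tag{5}$$

By (4), $\|\mu\|\ge\min\{1/4,\|w-\hat w\|/(28\sigma)\}$. Suppose $b\le1/(56C')$, fix $a>0$, and let $\|w-\hat w\|\ge392C'b\sigma+a$. Then the bracket in (5) is at least $C'b$, and $\rho\ge a/8$.

Consider $\Phi(w)=\|\hat\Sigma^{1/2}(w-\hat w)\|$. Its gradient is a positive multiple of $u$ with norm at least $1/\sqrt2$, and its Hessian near $w$ is $O(1/a)$. By Lemma 3, for large $k$, a window of $N$ epochs that starts at such a point decreases $\Phi$ by $\Omega(\eta_k)$. Every window changes $\Phi$ by $O(\eta_k)$, and $\sum\eta_k=\infty$. Hence $\limsup\Phi\le\sqrt{20}\,(392C'b\sigma+a)$. Let $a\to0$. □

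## C Proof of Theorem 1(b) and Corollary 1

For a permutation $\pi$, let $D_l^\pi(w)=\frac1n\sum_tU_t$, computed from the $n$-periodic sequence $g_t=r_{\pi(t)}x_{\pi(t),l}$. Write $\chi_{il}=\operatorname{sign}(r_ix_{il})$, and let $a_{il}$ be the weight of sample $i$ in coordinate $l$. By Lemma 1,

$$D_l^\pi=\frac1n\sum_i\chi_{il}a_{il},\qquad\sum_ia_{il}^2\le4n,\qquad|D^\pi_l|\le2.\tag{6}$$

### C.1 Two kinds of control

**Proposition 1.** *There is an absolute $c_0\in(0,1/4]$ such that the following holds with $C_0=120$. For each $p\in\mathbb N$ and $\delta\in(0,1)$ there is $C_*=C_*(p,\delta)$ with this property. If $d\ge 2$, $n\ge C_*d\log^2d$ and $n(1-\beta_2)\ge C_*$, then with probability at least $1-C_*/n$, for all $\varepsilon\ge0$, all $w$ with $\rho(w)>\varepsilon/c_0$ and all $S\subset[d]$ with $\|\theta_S\|\le c_0$:*

*(i) if $|S|\le p$ and $s\in\{\pm1\}^S$, some $\pi$ has $s_lD_l^\pi\ge c_0$ for every $l\in S$;*

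*(ii) if $u$ is a unit vector supported on $S$, some $\pi$ has $\langle u,D^\pi\rangle\ge c_0$.*

*In both cases $\pi$ can be chosen so that also*

$$\|D_I^\pi\|\le C_0\|\theta_I\|+\delta\qquad\text{for every }I\subset S^c.\tag{7}$$

It is essential that $c_0$ does not depend on $p$.

*Proof.* In Steps 1–4 we fix $\theta$, $\varepsilon'$, $S$, and $s$ or $u$. The permutation will be a function of $(r_i,x_{i,S})_i$. Let $Q$ be the law under which $r_i$ and $x_{i,S}$ are *independent* standard Gaussians.

Choose absolute constants in the following order: a small $\tau>0$, a small $\varphi>0$, and $\Lambda$ with $e^{-\Lambda}\le\min\{0.1,\varphi\tau^2/20\}$. Put $L=\lceil\Lambda/(1-\beta_2)\rceil$. For $Z\sim N(0,1)$ let $p_0=\Pr(\tau\le Z\le2\tau)\in[\tau/3,\tau]$.

In Steps 1 and 2 we work under $Q$ and take $\varepsilon'\le\tau$. We consider only outcomes with

$$\sum_ir_i^2x_{il}^2\le20n\qquad(l\in S).\tag{8}$$

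"Typically" means except with probability $e^{-cn}$, where $c$ is absolute and $C_*$ is large enough.

Each permutation begins with some *runs* of samples with $|r_i|\ge\tau$. Among the other samples, typically at least $n/2$ have $|r_i|\ge1/n$ and at most $n/10$ do not. We place each of the latter directly after a distinct one of the former. The permutation is then *safe*: no two cyclically consecutive samples have $|r_i|<1/n$. Free choices are made by sample index. If a construction is impossible, we use the identity.

For a given coordinate, call a position $t$ *regular* if $[t-L,t+L]$ lies in one run and $\nu_{t-L}\le20/\varphi$. By (8) and Lemma 1, the second condition fails at no more than $\varphi n$ positions. If $t$ is regular, the steps up to $t-L$ contribute at most $\tau^2$ to $\nu_{t+j}$ for every $j\ge0$.

**Step 1: The permutation for (i).** Choose $b'\in(1,2)$ with $\Pr(1\le|Z|\le b')=p_0$. Call sample $i$ *active* if $1\le|r_i|\le2$. Give each active sample one label for each $l\in S$:

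- F (favored), if $\tau\le|x_{il}|\le2\tau$ and $\chi_{il}=s_l$;
- H (hidden), if $\tau\le|x_{il}|\le2\tau$ and $\chi_{il}=-s_l$;
- B (big), if $1\le|x_{il}|\le b'$;
- O, otherwise.

The *type* of a sample is its vector of labels. The *mirror* of a type exchanges H and B in all coordinates, and it has the same probability.

A type equal to its mirror forms one run. Every other type forms a run together with its mirror, alternating between the two until one is exhausted. Unmatched active samples are placed after the runs.

The number of unmatched samples is at most the $\ell^1$ deviation of the type counts from their means. By Hoeffding's inequality for each choice of signs, this exceeds $\varphi n$ with probability at most $2^{4^p}e^{-\varphi^2n/2}$. For large $C_*$ we also have $2L4^p\le\varphi n$. So typically, for each $l\in S$, at most $3\varphi n$ active positions are irregular.

Fix $l\in S$. If a regular position has label F, its whole run does. Then $\nu_{t+j}\le17\tau^2$ for $0\le j\le L$, so

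$$a_t\ge\frac{0.9\,\tau}{\sqrt{17}\,\tau+\tau}\ge\frac16.$$

If a regular position has label H, the positions at odd lags up to $L$ have label B. Then $\nu_t\ge0.9\beta_2/(1+\beta_2)\ge0.3$, so $a_t\le15\tau$. The irregular active positions have total weight at most $2\sqrt{3\varphi}\,n$, by (6).

Put $\alpha=p_0\Pr(1\le|Z|\le2)$. Typically F and H each occur between $\alpha n/2$ and $2\alpha n$ times. Their contribution to $s_lD_l^\pi$ is then at least

$$(\alpha/2-3\varphi)/6-30\tau\alpha-2\sqrt{3\varphi}\ge\alpha/20.$$

Now condition on $r$, the magnitudes and the labels. This fixes $\pi$ and all weights. The signs of the entries not labeled F or H remain independent and uniform. By (6) and Hoeffding's inequality, they typically contribute at most $\alpha/40$ in absolute value. Thus typically $s_lD_l^\pi\ge\alpha/40$ for all $l\in S$.

**Step 2: The permutation for (ii).** Assume that $u$ is orthogonal to no sign vector. Such $u$ are dense. For samples with $\tau\le|r_i|\le2\tau$ put $\zeta_i=\operatorname{sign}\sum_{l\in S}u_l\chi_{il}$. Let $F$ and $H$ consist of those with $\zeta_i=1$ and $\zeta_i=-1$. Typically both sizes lie in $[\tau n/6,2\tau n]$.

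The first run is $F$. The second consists of $|H|$ quadruples, each made of three samples with $1\le|r_i|\le2$ followed by one sample of $H$. This permutation is independent of the magnitudes $|x_{il}|$.

For $l\in S$, call a quadruple *weak* if its first three samples all have $|x_{il}|<\sqrt\tau$. Typically the following hold for every $l\in S$:

- $\sum_Fx_{il}^2\le2|F|$, and at least $0.6|F|$ members of $F$ have $|x_{il}|\ge1/2$;
- $\sum_H|x_{il}|\le|H|$, and at most $2\tau^{3/2}|H|$ quadruples are weak.

*The weight of $F$.* Let $\nu_t^F$ be the part of $\nu_t$ contributed by $F$, and put $\bar\nu_t=(1-\beta_1)\sum_j\beta_1^j\nu_{t+j}^F$. Then $\sum_t\bar\nu_t\le8\tau^2|F|$, so $\bar\nu_t>80\tau^2$ at no more than $|F|/10$ positions. Hence at least $|F|/2-2\varphi n$ positions in $F$ are regular and have $|g_t|\ge\tau/2$ and $\bar\nu_t\le80\tau^2$.

At such a position, the lags $j\le L$ with $\nu^F_{t+j}\le160\tau^2$ have mass at least $0.4$ under the distribution $(1-\beta_1)\beta_1^j$. At these lags $\sqrt{\nu_{t+j}}+\varepsilon'\le14\tau$. Thus $a_t\ge1/70$, and for $\varphi\le\tau/200$,

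$$\sum_Fa_{il}\ge\tau n/1000.$$

*The weight of $H$.* Number the quadruples from 1 and regard nonpositive indices as weak. Put

$$W_q=(1-\beta_2^4)\sum_{j\ge0}\beta_2^{4j}\,\mathbf 1[q-j\text{ is weak}].$$

At the last position of quadruple $q$,

$$\nu_t\ge\frac{\tau\beta_2^3(1-\beta_2)}{1-\beta_2^4}(1-W_q)\ge\frac{\tau(1-W_q)}{15}.$$

Also $\sum_qW_q\le2\tau^{3/2}|H|+1/(1-\beta_2)\le3\tau^{3/2}|H|$. So $W_q>1/2$ for at most $12\tau^{5/2}n$ members of $H$. By (6), their total weight is at most $7\tau^{5/4}n$. Every other member has $a_{il}\le22\sqrt\tau|x_{il}|$. For small $\tau$,

$$\sum_Ha_{il}\le51\tau^{5/4}n\le\tau n/2000.$$

*The drift.* Condition on $r$, the magnitudes and the $\zeta_i$. The sign rows $\chi_i$ remain independent. Outside $F\cup H$ they are uniform. Inside, they are uniform conditioned on an event of probability $1/2$, with means $\mathbb E\chi_{il}=\zeta_i\omega_l$. Here $\omega_l=\mathbb E[\chi_l\operatorname{sign}\langle u,\chi\rangle]$ for a uniform sign vector $\chi$.

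By monotonicity $u_l\omega_l\ge0$, and by Khintchine's inequality $\sum_lu_l\omega_l=\mathbb E|\langle u,\chi\rangle|\ge1/2$. The conditional mean of $\langle u,D^\pi\rangle$ is therefore

$$\frac1n\sum_lu_l\omega_l\Big(\sum_Fa_{il}-\sum_Ha_{il}\Big)\ge\frac\tau{4000}.$$

Conditioning on an event of probability $1/2$ at most doubles tail probabilities. So after centering, $\sum_lu_l\chi_{il}a_{il}$ has squared sub-Gaussian norm at most $C\sum_lu_l^2a_{il}^2$. These bounds sum over $i$ to at most $4Cn$. Hence typically $\langle u,D^\pi\rangle\ge\tau/8000$.

**Step 3: Returning to the true law.** Steps 1 and 2 give an absolute $c_2\in(0,1]$ with the following property. The event that (8) holds, but $\pi$ is unsafe or achieves a gain below $c_2$, has $Q$-probability at most $e^{-c_2n}$. Set $c_0=\min\{\tau,c_2/4\}$.

The density of a standard Gaussian pair with correlation $\kappa$, relative to an independent pair, has second moment $1/(1-\kappa^2)$. For $n$ independent pairs, Cauchy–Schwarz gives

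$$\Pr(E)\le Q(E)^{1/2}(1-\kappa^2)^{-n/2}.\tag{9}$$

Under the true law, $r_i$ is correlated with only one direction of $x_{i,S}$, with $\kappa=\|\theta_S\|$. If $\|\theta_S\|\le2c_0$, the event above thus has probability at most $e^{-c_2n/2+4c_0^2n}\le e^{-c_2n/4}$.

**Step 4: The other coordinates.** Let $\|\theta_S\|\le2c_0$, $I\subset S^c$ and $\|\theta_I\|\le1/2$. Let $Q'$ keep the true law of $(r,x_S)$ and make $x_I$ independent of it. Under $Q'$ the signs in columns $I$ are uniform and independent of the weights. By (6), Hoeffding's inequality and a $1/2$-net,

$$Q'(\|D_I^\pi\|>t)\le5^de^{-nt^2/32}.$$

Under the true law, the pair $(r_i-\langle\theta_S,x_{i,S}\rangle,\,x_{i,I})$ is independent of $x_{i,S}$. Its only nonzero correlation satisfies $\kappa^2=\|\theta_I\|^2/(1-\|\theta_S\|^2)\le\frac43\|\theta_I\|^2$. So (9) applies to $Q'$, with $(1-\kappa^2)^{-n/2}\le e^{n\|\theta_I\|^2}$. This gives

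$$\Pr\big(\|D_I^\pi\|>8\|\theta_I\|+\delta/2\big)\le5^{d/2}e^{-n\delta^2/256}.$$

If $\|\theta_I\|>1/2$, split $I$ into at most eight singletons with $\theta_l^2>1/8$ and at most nine sets on which $\theta$ has norm at most $1/2$. The bounds for these pieces give $\|D^\pi_I\|\le16+9\cdot4.5\le C_0\|\theta_I\|$.

**Step 5: Uniformity.** Take $n^{-20}$-nets for $\theta$ and for $\varepsilon'\in[0,c_0]$. For each $S$, take a $1/n$-net of vectors $u$ of the kind used in Step 2. Together with $S,I,s$ there are $e^{O(d\log n)}$ choices. For large $C_*$, the conclusions of Steps 3 and 4 hold for all of them, together with $\mathcal E$, with probability at least $1-C_*/n$. Note that $\mathcal E$ implies (8).

On $\mathcal E$, a permutation that is safe at a net point has $\nu_t\ge\beta_2(1-\beta_2)n^{-8}\ge n^{-9}$ and $|m_t|\le n$ in every coordinate. Moving $\theta$ and $\varepsilon'$ by $n^{-20}$ changes each of $g_t$, $m_t$ and $\sqrt{\nu_t}$ by at most $n^{-19}$. It therefore changes $U_t$ by at most $n^{-8}$. Moving $u$ by $1/n$ changes $\langle u,D^\pi\rangle$ by at most $2\sqrt d/n$. The slack in $c_2\ge4c_0$ and in $\delta/2$ absorbs these errors. □

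### C.2 Connecting any two points

Put $J=\lceil16/c_0^2\rceil$, $c_1=c_0/(2J)$, $C_1=C_0+1$, $A=Jp$ and $R=c_1\sqrt A$. Fix absolute constants $p$ and $\delta$ such that

$$\frac{4C_0C_1}R+\delta<\frac{c_0c_1}{C_1}.\tag{10}$$

In particular $R\ge4C_1$. Assume $d\ge400A$, and work on $\mathcal E$ and the event of Proposition 1.

Let $\mathcal K(w)=\operatorname{conv}\{-D^\pi(w)\}$, the hull being over all permutations. By (3), each $D^\pi$ is continuously differentiable on $\{\rho>0\}$. A Lipschitz path in this set is *admissible* if $\gamma'\in\mathcal K(\gamma)$ almost everywhere. A point is *holdable* if $0$ lies in the interior of $\mathcal K$ there.

**Lemma 4.** *If $\rho(v),\rho(v')>2\varepsilon/c_0$, there is an admissible path from $v$ to $v'$ through a holdable point.*

*Proof.* A unit vector has at most $d/4$ coordinates larger than $2/\sqrt d$ in absolute value. So there is $T\subset[d]$ of size $A$ on which $|\theta_l|\le0.1/\sqrt A$ at both $v$ and $v'$. Define the open set

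$$O=\{w:\rho(w)>\varepsilon/c_0,\ |\theta_l|<4/\sqrt A\text{ for all }l\in T\}.$$

*Control of $T$.* Let $w\in O$ and $s\in\{\pm1\}^T$. Split $T$ into $J$ sets $S$ of size $p$, each with $\|\theta_S\|\le4/\sqrt J\le c_0$. Apply Proposition 1(i) with signs $-s$ to each set, and average the resulting vectors $-D^\pi$. By (7) and (10), the average $V\in\mathcal K(w)$ satisfies

$$s_lV_l\ge\frac{c_0}J-\frac{4C_0}{\sqrt A}-\delta\ge c_1\qquad(l\in T).$$

The convex hull of these vectors $V_T$, over all $s$, has support function at least $c_1\|\cdot\|_1$. Hence:

$$\text{every point of }[-c_1,c_1]^T\text{ equals }V_T\text{ for some }V\in\mathcal K(w)\text{ with }\|V_{T^c}\|\le C_0\|\theta_{T^c}\|+\delta.\tag{11}$$

The same statement holds for $-\mathcal K(w)$.

*Moving outward.* On $O$, the map

$$G(w)=\{V\in\mathcal K(w):V_T=c_1\mathbf 1,\ \|V_{T^c}\|\le C_1\}$$

is bounded and has closed graph and nonempty convex values. For such a map, $\gamma'\in G(\gamma)$ has a local solution through every point (Aubin & Cellina, 1984, Section 2.1).

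Start at $v$ and put $\rho_0=\rho(v)$. The $T$-part of $(\gamma(t)-w^*,-\sigma)$ has norm at least $Rt-0.1\rho_0$. The remaining part has norm at least $0.99\rho_0-C_1t$. Therefore

$$\rho(\gamma(t))\ge\frac{0.89\rho_0+(R-C_1)t}{\sqrt2}\ge\frac{\rho_0+Rt}2.\tag{12}$$

For $l\in T$ we have $|\gamma_l(t)-w^*_l|\le(0.1\rho_0+Rt)/\sqrt A$, so $|\theta_l|\le2/\sqrt A$. The solution thus stays in a closed subset of $O$ and extends to all $t\ge0$.

For large $t$, taking $\lambda=c_1t$ shows that it lies in the convex set

$$\mathcal H=\Big\{w:\ \exists\lambda>\varepsilon,\ \|(w-w^*)_T-\lambda\mathbf 1\|_\infty<\frac\lambda2,\ \|(w-w^*)_{T^c}\|<\frac{2C_1\lambda}{c_1}\Big\}.$$

Applying the same argument to $-\mathcal K$ at $v'$ and reversing time gives an admissible path from $\mathcal H$ to $v'$.

*Every point of $\mathcal H$ is holdable.* On $\mathcal H$ we have $\rho\ge\lambda\sqrt A/2>2\varepsilon/c_0$. Hence $\mathcal H\subset O$ and $\|\theta_{T^c}\|\le4C_1/R\le c_0$.

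Let $u\ne0$. Suppose first that $c_0\|u_{T^c}\|>C_1\|u_T\|$. Proposition 1(ii) with $S=T^c$ gives $V\in\mathcal K(w)$ with

$$\langle u,V\rangle\ge c_0\|u_{T^c}\|-C_1\|u_T\|>0.$$

Otherwise, (11) and (10) give $V\in\mathcal K(w)$ with

$$\langle u,V\rangle\ge c_1\|u_T\|-(4C_0C_1/R+\delta)\|u_{T^c}\|>0.$$

So $0$ is interior to $\mathcal K(w)$. By continuity and compactness, any segment in $\mathcal H$ is admissible when traversed slowly enough. Join the two paths by such a segment. □

### C.3 From paths to iterates

Let epoch $k$ advance a clock by $n\eta_k$. For a small $h>0$, suppose $n\eta_k\le h^2$. Group the epochs into *blocks* of clock length in $[h,2h]$, allowing a shorter last block. Within a block we repeat one permutation.

Constants in this subsection may depend on the problem, the hyperparameters, a compact neighborhood of the path in $\{\rho>0\}$, and a bound on earlier iterates. That bound also controls $m$ and $\nu$.

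**One block.** A block of clock length $\ell$ that starts at $w$ and uses $\pi$ has displacement

$$-\ell D^\pi(w)+O(h^2).\tag{13}$$

Indeed, by Lemma 1 the iterates stay within $O(h)$ of $w$. After $j$ steps, $m$ and $\sqrt\nu$ are within $O(h+\beta_2^{j/2})$ of their periodic values at $w$. The periodic $\nu$ is bounded below and the actual updates are bounded, so the updates also differ by $O(h+\beta_2^{j/2})$. Multiplying by the steps and summing gives (13).

**Following a path.** Let $\gamma$ be admissible, and let $e=w-\gamma(s)$ at the start $s$ of a block. Choose $\pi$ to minimize $\langle e,-D^\pi(w)\rangle$. Since the fields are Lipschitz,

$$\langle e,-D^\pi(w)-\gamma'(s')\rangle\le O\big(\|e\|(\|e\|+h)\big)$$

for almost every $s'$ in the block. By (13), the next error satisfies

$$\|e_+\|^2\le(1+O(h))\|e\|^2+O(h^2).\tag{14}$$

Over a bounded clock interval, this gives $\|e\|^2=O(\|e_{\rm start}\|^2+h)$. If $e_{\rm start}$ and $h$ are small, induction keeps the iterates in the chosen neighborhood.

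**Holding.** Suppose that $\gamma$ rests at a holdable point. Near that point, $\mathcal K$ contains a ball of some radius $a>0$ around the origin. The same choice of $\pi$ gives, on each full block,

$$\|e_+\|^2\le\|e\|^2-2ah\|e\|+O(h^2).\tag{15}$$

So the error never exceeds $\|e_{\rm start}\|+O(h)$, however long we hold, and it eventually becomes $O(h)$.

*Proof of Theorem 1(b).* Take the path of Lemma 4 from $w_{1,0}$ to $w^\dagger$, and let $n\Gamma$ be its duration. Given a schedule, insert a rest at the holdable point so that the total duration equals $n\sum_k\eta_k$. Apply (14) on the two moving parts and (15) during the rest. The final error is $O(\sqrt h)$, with a constant independent of the length of the rest. Choose $h$ to make this at most $\Delta$, and set $\bar\eta=h^2/n$. □

*Proof of Corollary 1.* For small $\eta_1$ we can follow the outward path from $w_{1,0}$ to a point $v^\circ\in\mathcal H$ and hold there. Since $\eta_k\to0$, we may decrease $h$ while holding, which makes both the error and the steps as small as we wish. After waiting long enough, we can therefore follow any given admissible path to a holdable point with any given accuracy, and then hold again.

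For item 1, Lemma 4 gives a loop from $v^\circ$ through any point with $\rho>2\varepsilon/c_0$. Follow such loops through a countable dense set of these points, with errors tending to zero.

For item 2, the ray $\{w^*+t(v^\circ-w^*):t\ge1\}$ lies in $\mathcal H$. Follow its successive segments, keeping all errors below $\rho(w_{1,0})/6$. The lower bound on $\rho$ follows from (12).

For item 3, stop far enough along this ray and hold forever, with $h\to0$. □

## D Proof of Theorem 2

Put $\delta=C_2d\sqrt{\log n/n}$ with $C_2$ a large absolute constant, and write $e=\theta_{[d]}$. Fix an integer $N$, to be chosen independently of the data. Repeat $\pi_1,\dots,\pi_N$ periodically, and let $\bar D$ be the average of $U_t$ over one period and over these permutations. By Lemma 1 and Jensen's inequality,

$$\bar D_l=\frac1n\sum_i\chi_{il}\bar a_{il},\qquad\sum_i\bar a_{il}^2\le4n,$$

where $\bar a_{il}$ is the averaged weight of sample $i$.

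**The drift at a fixed point.** Fix $\theta$ and $l$ with $|\theta_l|<1$. Given $r$ and the magnitudes in column $l$, the signs $\chi_{il}$ are independent with means

$$\tanh\big(\theta_l|r_ix_{il}|/(1-\theta_l^2)\big).$$

Except with probability $e^{-cn}$, at least $3n/4$ samples have $|r_ix_{il}|\ge0.01$.

Put $\bar\nu_t=(1-\beta_1)\sum_j\beta_1^j\nu_{t+j}$. If $\sum_ir_i^2x_{il}^2\le20n$, then $\bar\nu_t\le80$ at three quarters of the positions or more. Jensen's inequality gives $a_t\ge|g_t|/\sqrt{\bar\nu_t}$. So at least half of the positions have both $|g_t|\ge0.01$ and $a_t\ge10^{-3}$.

The conditional mean of $\bar D_l$ therefore has the sign of $\theta_l$ and magnitude at least $c|\theta_l|$. By Hoeffding's inequality, the deviation from this mean exceeds $\delta/\sqrt d$ with probability at most $2e^{-n\delta^2/(8d)}$.

**Uniformity.** Take a union bound over an $n^{-20}$-net. At each net point we also require that fewer than $50d$ residuals have $|r_i|<n^{-2}$, which fails with probability at most $n^{-50d}$. All these conclusions hold together with $\mathcal E$, with probability at least $1-C/n$.

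The current sample has total coefficient at least $(1-\beta_2)/(1-\beta_2^{2n})\ge1/(2n)$ in $\nu_t$. So $\nu_t\ge n^{-11}/2$ wherever $|r_i|\ge n^{-2}$. At those positions, moving $\theta$ by $n^{-20}$ changes $U_t$ by at most $n^{-6}$. By Lemma 1 and Cauchy–Schwarz, the other positions change $\bar D_l$ by at most $4\sqrt{50d/n}\le\delta/\sqrt d$. Hence, for all $\theta$,

$$\langle e,\bar D\rangle\ge c\|e\|^2-2\delta\|e\|-n^{-5}.$$

It follows that $\langle e,\bar D\rangle\ge\delta\|e\|$ whenever $\|e\|\ge C_3\delta$, for an absolute $C_3$. The assumption on $n$ ensures $C_3\delta\le1/2$. The inequality thus holds whenever $\|w-w^*\|>2C_3\delta\sigma$.

**Convergence.** On a window of $N$ epochs, the frozen sequence of Lemma 3 and the periodic sequence receive the same gradients. Their moments approach each other geometrically. Their average updates therefore differ by $O(1/N)$, with a constant that on $\mathcal E$ depends only on $n,d,\beta_1,\beta_2$. Choose $N$ to make this at most $\delta/2$.

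Let $\Phi=\|w-w^*\|$ and $a>0$. Each window changes $\Phi$ by $O(\eta_k)$. By Lemma 3, for large $k$ the conditional mean of this change is at most $-\Omega(\eta_k)$ whenever $\Phi\ge2C_3\delta\sigma+a$.

Consider the martingale part of $\Phi$ on stretches that start at epoch $k$ and have $\sum\eta\le1$. By the maximal Azuma inequality, it exceeds $t>0$ in absolute value with probability at most $2e^{-\Omega(t^2/\eta_k)}$. This is summable in $k$, so these fluctuations tend to zero almost surely. Since $\sum\eta_k=\infty$, the negative drift forces $\limsup\Phi\le2C_3\delta\sigma+a$. Let $a\to0$ along a sequence. □
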